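\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\g{{\bf g}}\def\p{{\bf p}}
\def\s{{\bf s}}\def\m{{\bf m}}\def\e{{\bf e}}\def\va{{\bf a}}\def\vu{{\bf u}}\def\vv{{\bf v}}
\def\mP{{\bf P}}\def\mW{{\bf W}}\def\mU{{\bf U}}
\def\RB{{\mathbb R}}\def\EB{{\mathbb E}}\def\ZB{{\mathbb Z}}
\def\calO{{\mathcal O}}\def\calH{{\mathcal H}}\def\calE{{\mathcal E}}\def\ii{{\mathrm i}}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\Lip}{Lip}
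\DeclareMathOperator{\Hub}{Hub}

\title{A Superpolynomial Quantum Query Speedup for\\ Nested Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Goldstein stationary points of a Lipschitz objective whose value is defined by $k$ nested minimizations or maximizations in dimension $d$. Each level is smooth and strongly convex or concave in its own variable once the deeper levels are optimized out, but it may be non-smooth in the earlier variables. Only the innermost function can be queried. For constant accuracy, Lipschitz constant, initial gap and condition number, and polynomially bounded scale, we give a quantum algorithm that makes $(k\log d)^{\calO(k)}$ function value queries. For fixed $k$, the classical complexity is $\tilde\Theta(d^{k+1})$ with finite-precision values and $\tilde\Theta(d^{k})$ with exact derivatives of every order, when the scale is a sufficiently large polynomial. When all parameters, including the joint Lipschitz constant of the non-quadratic part, are absolute constants, classical algorithms still need $d^{\Omega(k)}$ queries for all sufficiently large $k\le d^{1/3}$. For slowly growing $k$, a class defined only by convexity and Lipschitz conditions is therefore solved with $d^{o(1)}$ quantum queries and $d^{1+o(1)}$ gates, while every classical algorithm with a local oracle needs superpolynomially many queries. The same method gives a superpolynomial separation for globally minimizing a single function with this nested structure, at inverse quasi-polynomial accuracy.
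\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}\label{eq:obj}
\min_{\x\in\RB^d}\big\{f(\x)\triangleq\EB_\xi[F(\x;\xi)]\big\},\qquad
F(\x;\xi)\triangleq\opt_{\y_1\in\RB^d}\cdots\opt_{\y_k\in\RB^d}G(\x,\y_1,\dots,\y_k;\xi),
\end{align}
where each $\opt$ is a minimum or a maximum and the oracle evaluates $G$. The component $F(\cdot;\xi)$ is $L$-Lipschitz and need be neither smooth nor convex. Each inner problem is well conditioned in its own variable (Assumption~\ref{ass:nest}). Objectives of the form \eqref{eq:obj} arise in programs with recourse, minimax learning \cite{ljj} and sequential zero-sum games, and they are a special case of multilevel optimization \cite{sato}.

When $F$ itself can be queried ($k=0$), the standard goal is a $(\delta,\epsilon)$-Goldstein stationary point \cite{zhang20}. Cutkosky et al.\ \cite{cmo} reach one with $\calO(\delta^{-1}\epsilon^{-3})$ stochastic gradients. Successive zeroth-order methods \cite{lzj,cxl,ks} lowered the number of function values to $\calO(d\delta^{-1}\epsilon^{-3})$. Liu, Guan, He and Lui \cite{lghl} introduced quantum oracles to this problem. Building on quantum variance reduction \cite{sz}, they obtained the query complexity $\tilde\calO(d^{3/2}\delta^{-1}\epsilon^{-7/3})$.

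The known quantum gains for general function classes are modest once the classical competitor may use gradients. Mean estimation saves at most a square root in the accuracy, a saving that extends to repeatedly nested expectations \cite{swb}. Jordan's algorithm \cite{jordan,gaw,aug25} obtains a gradient from very few values, but automatic differentiation does the same for arithmetic circuits \cite{baur}. Lower bounds exclude substantial speedups over first-order methods in several basic settings \cite{garg,zl,childs,aug26}.

Much larger speedups are known for families with special structure. Some encode factoring \cite{pirnay} or rely on decodable codes \cite{dqi}, and their classical hardness is conjectural. Leng et al.\ \cite{leng} prove a separation of $\mathrm{poly}(n)$ versus $\exp(n^{\Omega(1)})$ queries for continuous objectives compiled from a particular graph traversal problem. In these results the quantum algorithm exploits the way the instances were built. This leads to the following question.

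\vskip0.2cm
\textit{Is there a class of optimization problems, defined only by convexity and Lipschitz conditions, on which quantum algorithms are superpolynomially faster than all classical algorithms, including those that use derivatives?}
\vskip0.2cm

\begin{table}[t]
\centering
\caption{Query complexities for fixed $k\ge1$ and constant condition number. In the third column $L,\Delta,\delta,\epsilon$ are suitable constants and the scale $\beta R^2$ is a sufficiently large polynomial in $d$. In the fourth column the accuracy is a sufficiently small inverse polynomial. Value oracles return $\mathrm{polylog}(d)$ bits.}\label{tbl}
\vskip0.1cm
\begin{tabular}{ccccc}
\toprule
\bf Oracle&\bf Order&\bf Goldstein point&\bf Optimal value&\bf Reference\\
\midrule
classical&0th&$\tilde\Theta(d^{k+1})$&$\tilde\Theta(d^{k})$&Theorem~\ref{thm:tight}, Proposition~\ref{prop:upper}\\
classical&1st or higher&$\tilde\Theta(d^{k})$&$\tilde\Theta(d^{k-1})$&Theorem~\ref{thm:tight}, Proposition~\ref{prop:upper}\\
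quantum&0th&$\calO(\log^kd)$&$\calO(\log^kd)$&Theorems~\ref{thm:gold} and \ref{thm:value}\\
\bottomrule
\end{tabular}
\end{table}

We show that problem \eqref{eq:obj} is such a class in the oracle model. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item We give a recursive quantum gradient-free method (RQGFM) for every instance satisfying Assumptions~\ref{ass:lip} and \ref{ass:nest}. For fixed $k$ and constant condition number, each level multiplies its query count by a logarithmic factor. See Sections~\ref{sec:est} and \ref{sec:alg}.
\item We prove that each level multiplies the classical query count by $\Omega(d)$, and that exact derivatives of all orders save only one of these factors. This determines the classical exponents in Table~\ref{tbl}. The quantum method uses $\tilde\calO(d)$ gates for fixed $k$, so the speedup in total work exceeds any given polynomial at a constant depth. See Section~\ref{sec:lower}.
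\item We prove a classical lower bound of $d^{\Omega(k)}$, for sufficiently large $k\le d^{1/3}$, when all other parameters are absolute constants. This yields the superpolynomial separation (Corollary~\ref{cor:sep}). Non-smoothness is essential: if the value functions are jointly smooth, a classical first-order method has a dimension-free query complexity (Remark~\ref{rm:smooth}).
\end{itemize}

The recursion is modeled on recursive Fourier sampling, due to Bernstein and Vazirani \cite{bv} and generalized by Hallgren and Harrow \cite{hh}. Jordan \cite{jordan} observed that gradient estimation generalizes one level of that problem. He also considered recursion for higher derivatives, where he found no gain. Our algorithm combines these known ideas. The main technical work is the lower bound. The subproblems of recursive Fourier sampling have independent discrete secrets. In our setting, strong convexity and Lipschitz continuity force nearby subproblems to have nearby solutions, so the bound must withstand warm starts and exact differentiation. Our separation is quasi-polynomial and hence smaller than that of \cite{leng}, but it holds for a whole class with no promise about how an instance is generated.

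\section{Preliminaries}
This section fixes the oracles and the function class. All norms are Euclidean or operator norms, $\Pi_R$ is the projection onto the centered ball of radius $R$, and $C,c,d_0,k_0$ denote positive absolute constants.

\subsection{Preliminaries for the Query Models}
\noindent\textbf{Quantum queries.} As in \cite{lghl}, the oracle is the unitary
$\mU_G:|\x,\y,\xi\rangle|v\rangle\mapsto|\x,\y,\xi\rangle|v+G(\x,\y;\xi)\rangle$,
together with its inverse. We only need classical samples of $\xi$. A circuit \emph{implements} a unitary $\mP$ \emph{within $\eta$} if it maps $|\psi\rangle|0\rangle$ to within distance $\eta$ of $(\mP|\psi\rangle)|0\rangle$ for every unit vector $|\psi\rangle$. Such errors add under composition, and they bound the total variation distance between measurement outcomes. Gate counts exclude the oracle and the sampling of $\xi$.

\noindent\textbf{Classical queries.} Classical algorithms may be randomized, may query arbitrary real points, and must succeed with probability $2/3$.
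\begin{definition}[Classical oracles]
A \emph{threshold query} chooses a point and a real $t$, and asks either whether the value there is at least $t$ or whether it is at most $t$. A \emph{$b$-bit value query} returns the value rounded monotonically to one of $2^b$ levels. A \emph{local query} returns the germ of the function at the point.
\end{definition}
A $b$-bit value query can be answered with $b$ threshold queries. A local query reveals the exact value, the Clarke sub-differential and every derivative that exists.

\subsection{Preliminaries for Nested Non-smooth Optimization}
Let $\sigma_j=1$ if level $j$ minimizes and $\sigma_j=-1$ if it maximizes. The \emph{value functions} are
\[
V_k\triangleq G,\qquad V_{j-1}(\x,\y_{<j};\xi)\triangleq\opt_{\y_j}V_j(\x,\y_{<j},\y_j;\xi),\qquad\text{so that }V_0=F.
\]
\begin{assumption}\label{ass:lip}
Every $F(\cdot;\xi)$ is $L$-Lipschitz, and $f({\bf0})-\inf f\le\Delta$.
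\end{assumption}
\begin{assumption}\label{ass:nest}
For all $1\le j\le k$ and all $(\x,\y_{<j},\xi)$, the function $\sigma_jV_j(\x,\y_{<j},\cdot\,;\xi)$ is $\mu$-strongly convex, has a $\beta$-Lipschitz gradient, and has a minimizer of norm at most $R$. We write $\kappa\triangleq\beta/\mu$.
\end{assumption}
Assumption~\ref{ass:lip} is the assumption of \cite{lghl}. For $k=1$ and $\sigma_1=-1$, Assumption~\ref{ass:nest} describes non-convex strongly-concave minimax problems without smoothness in $\x$.

\begin{definition}[Goldstein stationary point \cite{zhang20}]
Let $\partial f$ be the Clarke sub-differential and $\partial_\delta f(\x)\triangleq\mathrm{conv}\bigcup_{\|\x'-\x\|\le\delta}\partial f(\x')$. A point $\x$ is $(\delta,\epsilon)$-Goldstein stationary if $\partial_\delta f(\x)$ contains a vector of norm at most $\epsilon$.
\end{definition}
\begin{definition}[Value problem]
Suppose that $G$ depends only on $\y$. The \emph{value problem} is to estimate the number $V_0$ within $\epsilon$. If all $\sigma_j=1$, the \emph{minimization problem} is to find $\y$ with $G(\y)\le\min G+\epsilon$.
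\end{definition}
The minimization problem is itself non-smooth and non-convex. For example, $\sum_j\|\y_j-T_j(\y_{<j})\|^2$ satisfies Assumption~\ref{ass:nest} with $\kappa=1$ for arbitrary bounded maps $T_j$.

\section{Recursive Quantum Estimator}\label{sec:est}
We first turn the phase $e^{\ii\lambda H}$ into an estimate of $\nabla H$. We then turn such estimates for $V_j$ into the phase of $V_{j-1}$.

\subsection{Gradient Estimators via One Phase Query}
We use Jordan's algorithm \cite{jordan} with the sine state from optimal phase estimation \cite{bdm}. Let $N\ge4$ be a power of two, let $w,\lambda>0$, and put $\tau=w/N$. Define
\[
\phi(m)=\sqrt{2/N}\,\sin(\pi m/N)\quad(0\le m\le N),\qquad\varphi(\m)=\textstyle\prod_{i=1}^d\phi(m_i).
\]
Given a function $H$ and a point $\vu$, the procedure $\mathsf{QGrad}$ prepares
\[
|\psi\rangle=\sum_{\m\in\{0,\dots,N-1\}^d}\varphi(\m)\,e^{\ii\lambda H(\vu+\tau\m)}|\m\rangle
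\]
with one phase query. It applies the Fourier transform with kernel $N^{-d/2}e^{-\ii\langle\boldsymbol\omega,\m\rangle}$, measures $\boldsymbol\omega\in\frac{2\pi}N\{0,\dots,N-1\}^d$, and returns the vector $\g$ with $g_i=\sin(\omega_i)/(\lambda\tau)$.

Let $U$ be uniform on $[0,1]^d$, let $\m$ have law $\varphi^2$ independently, and put $Z=\tau(\m+U)$. We write $\bar H(\x)=\EB[H(\x+Z)]$.

\begin{lemma}\label{lm:grad}
The output of $\mathsf{QGrad}$ has the following properties.
\begin{enumerate}[leftmargin=0.6cm]
\item Suppose that $\nabla H$ is $\beta$-Lipschitz and $\|\nabla H(\vu)\|\le2\beta R$. If $w=(\beta\lambda)^{-1/2}$ and $N\ge4(1+\lambda\beta R^2)$, then $\EB\|\g-\nabla H(\vu)\|^2\le25d^2\beta/\lambda$.
\item Suppose that $H$ is $L$-Lipschitz and $\vu=\x+\tau U$. If $w=\delta/(2\sqrt d)$, $\lambda=2\pi d/(\delta L)$ and $N\ge4d$, then $\|Z\|\le\delta/2$, $\|\EB\g-\nabla\bar H(\x)\|\le8\sqrt dL/N$ and $\EB\|\g\|^2\le6L^2$.
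\end{enumerate}
\end{lemma}

\subsection{Phase Oracles via Coherent Gradient Descent}
Let $\mP_j(\lambda)$ multiply $|\x,\y_{\le j},\xi\rangle$ by $e^{\ii\lambda V_j(\x,\y_{\le j};\xi)}$. Given $T,\eta,\lambda_0$, put $\lambda_j=\lambda_0(52d^2\kappa^2/\eta^2)^j$. Let $\mW_j$ be the unitary that runs $T$ steps of
\begin{align}\label{eq:gd}
\y^{0}={\bf0},\qquad\y^{t+1}=\Pi_R(\y^t-\g^t/\beta)
\end{align}
in fresh registers, with all measurements deferred. Here $\g^t$ is the output of $\mathsf{QGrad}$ for $\sigma_jV_j(\x,\y_{<j},\cdot\,;\xi)$ at $\y^t$, with $\lambda=\lambda_j$ and the parameters of Lemma~\ref{lm:grad}(1). Thus $\mW_j$ makes $T$ calls to $\mP_j(\sigma_j\lambda_j)$. Algorithm~\ref{alg:phase} solves one level, records its optimal value in the phase, and erases the solution in the usual way \cite{bv,bbbv}.

\begin{algorithm}[t]
\caption{$\mathsf{Phase}(j,\lambda)$, for $|\lambda|\le\lambda_j$}\label{alg:phase}
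\begin{algorithmic}[1]
\STATE \textbf{if} $j=k$ \textbf{then} apply $e^{\ii\lambda G}$ using $\mU_G$ and $\mU_G^\dagger$, and \textbf{return}
\STATE Apply $\mW_{j+1}$, replacing every $\mP_{j+1}(\cdot)$ by $\mathsf{Phase}(j+1,\cdot)$
\STATE Apply $\mathsf{Phase}(j+1,\lambda)$ with the last iterate $\y^T$ as the argument $\y_{j+1}$
\STATE Apply $\mW_{j+1}^\dagger$, with the same replacement
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:phase}
Under Assumption~\ref{ass:nest}, let $k\ge1$, $\lambda_0>0$ and $\eta_0\in(0,1)$. Set
\[
T=\big\lceil C\kappa k^2\log\big(dk\kappa(2+\lambda_0\beta R^2)/\eta_0\big)\big\rceil,\qquad K=2T+1,\qquad\eta=\eta_0/(2K^k).
\]
For $|\lambda|\le\lambda_j$, the circuit $\mathsf{Phase}(j,\lambda)$ implements $\mP_j(\lambda)$ within $\eta_0K^{-j}$ using $2K^{k-j}$ queries.
\end{theorem}

\begin{remark}[Precision and gates]\label{rm:gates}
Fixed-point words of $b$ bits suffice, where $b$ is polynomial in $k$ and in the logarithms of $d$, of the parameters and their reciprocals, and of the largest queried value of $|G|$. Rounding an inner iterate only adds to the error of that step, and the constant $25$ leaves room for it. Rounding $\x$ by $r$ changes the phase of $F$ by at most $\lambda_0Lr$. Sine states \cite{gr}, Fourier transforms and arithmetic cost $d\cdot\mathrm{poly}(b)$ gates per gradient step. All our algorithms therefore use $d\cdot\mathrm{poly}(b)$ gates per query.
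\end{remark}

\section{Quantum Algorithms for Nested Problems}\label{sec:alg}
Theorem~\ref{thm:phase} supplies the phase of $F(\cdot;\xi)$, and Lemma~\ref{lm:grad}(2) converts it into a gradient estimate. Algorithm~\ref{alg:main} feeds these estimates to the online-to-non-convex conversion of \cite{cmo}.

\begin{algorithm}[t]
\caption{Recursive Quantum Gradient-Free Method (RQGFM)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S=\sqrt6L$, \ $n=\lceil(60S/\epsilon)^2\rceil$, \ $J=\lceil60(\Delta+L\delta)/(\delta\epsilon)\rceil$, \ $D=\delta/(2n)$, \ $\x={\bf0}$
\STATE \textbf{for} each of $J$ blocks
\STATE\quad Record $\x$ as the start of the block, and set $\vv_1={\bf0}$
\STATE\quad\textbf{for} $t=1,\dots,n$
\STATE\qquad Sample $\xi$ and a uniform $s\in[0,1]$. Set $\z_t=\x+s\vv_t$, then $\x\leftarrow\x+\vv_t$
\STATE\qquad Compute $\g_t$ by Lemma~\ref{lm:grad}(2) for $F(\cdot;\xi)$ at $\z_t$, using $\mathsf{Phase}(0,\lambda_0)$ with $\lambda_0=2\pi d/(\delta L)$
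\STATE\qquad $\vv_{t+1}=\Pi_D\big(\vv_t-D\g_t/(S\sqrt n)\big)$
\STATE \textbf{return} the start of a uniformly random block
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gold}
Under Assumptions~\ref{ass:lip} and \ref{ass:nest}, let $k\ge1$, $\epsilon\le L$ and $\Lambda=\log\big(dk\kappa(2+\frac{\Delta+L\delta+\beta R^2}{\delta\epsilon})\big)$. Take $N\ge\max\{4d,480\sqrt dL/\epsilon\}$ and $\eta_0=1/(10nJ)$ in line 6. Then Algorithm~\ref{alg:main} returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$, and its number of queries is
\[
\calO\Big(\frac{L^2(\Delta+L\delta)}{\delta\epsilon^3}\Big)\cdot(C\kappa k^2\Lambda)^k .
\]
\end{theorem}

Running $\mW_1,\dots,\mW_k$ in turn, and measuring after each, solves the nested problem itself.
\begin{theorem}\label{thm:value}
Under Assumption~\ref{ass:nest}, let $\Lambda'=\log(dk\kappa(2+\beta R^2/\epsilon))$. The value problem and the minimization problem can be solved with probability at least $2/3$ using $(C\kappa k^2\Lambda')^k$ quantum queries.
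\end{theorem}
\begin{remark}
The gain in Theorem~\ref{thm:gold} concerns $d$ and $k$. It does not improve the exponent $7/3$ of $1/\epsilon$ obtained in \cite{lghl}.
\end{remark}

\section{Classical Lower Bounds}\label{sec:lower}
Our lower bounds come from a construction that hides any small Lipschitz function behind additional levels. Let $\calH_n(a)$ be the set of $a$-Lipschitz functions $h:\RB^n\to[-a^2,a^2]$, where $n=0$ is allowed. Throughout this section and its proofs, $d\ge d_0$, $M\triangleq d^7$, and the signs $\sigma_j$ are arbitrary.

\begin{proposition}\label{prop:hide}
Let $m\ge1$, $n+(m-1)d\le d^2$ and $0<a\le M^{-18m}$. There is a random map taking each $h_0\in\calH_n(a)$ to functions $h_j\in\calH_{n+jd}(M^{18j}a)$, $1\le j\le m$, with the following properties.
\begin{enumerate}[leftmargin=0.6cm]
\item For every $\p\in\RB^{n+(j-1)d}$, the function $\y\mapsto\frac12\|\y\|^2+\sigma_jh_j(\p,\y)$ is $\frac34$-strongly convex with a $\frac54$-Lipschitz gradient. Its minimum is $\sigma_jh_{j-1}(\p)$ and is attained in the unit ball.
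\item An algorithm making $Q$ threshold queries to $h_m$ can be simulated with at most $(81/d)^mQ$ threshold queries to $h_0$.
\item An algorithm making $Q\le d^d$ local queries to $h_m$ can be simulated with at most $77(81/d)^{m-1}Q\log_2d$ threshold queries to $h_0$.
\end{enumerate}
The simulators do not depend on $h_0$. For each $h_0$, they reproduce the output distribution within total variation distance $2m/M$.
\end{proposition}

The idea is to surround the minimizer by nested balls with random centers. A query learns $h_{j-1}(\p)$ only to a precision set by the smallest ball that it enters. At each scale the centers vary with $\p$ much faster than $h_{j-1}$ does. Each new piece of information about $h_{j-1}$ therefore requires finding a new random vector in $\RB^d$.

\begin{theorem}\label{thm:tight}
Let $1\le k\le d$. The following bounds hold even when $G$ does not depend on $\xi$.
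\begin{enumerate}[leftmargin=0.6cm]
\item Let $L=2$, $\Delta=R=1$, $\kappa=5/3$, $\beta=\frac54d^{252k}$ and $\delta,\epsilon\le c$. Finding a $(\delta,\epsilon)$-Goldstein stationary point requires at least
\[
\frac{(d/81)^{k+1}}b\ \text{ $b$-bit value queries,}\qquad\text{or}\qquad\frac{(d/81)^{k}}{77\log_2d}\ \text{ local queries.}
\]
This holds even if $G$ is a known quadratic plus a $2d^{252k}$-Lipschitz function.
\item Let $\mu=3/4$, $\beta=5/4$, $R=1$ and $\epsilon\le d^{-253k}$. The value problem requires at least
\[
\frac{(d/81)^{k}}b\ \text{ $b$-bit value queries,}\qquad\text{or}\qquad\frac{(d/81)^{k-1}}{77\log_2d}\ \text{ local queries.}
\]
This holds even if $G-\frac12\sum_j\sigma_j\|\y_j\|^2$ is $1$-Lipschitz. The same bounds, less one query, hold for the minimization problem.
\end{enumerate}
\end{theorem}

Nested gradient descent attains these powers of $d$.
\begin{proposition}\label{prop:upper}
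In the setting of Theorem~\ref{thm:gold}, a classical algorithm finds a Goldstein stationary point with $\calO(dL^2(\Delta+L\delta)\delta^{-1}\epsilon^{-3})(C\kappa kd\Lambda)^k$ value queries. In the setting of Theorem~\ref{thm:value}, $(C\kappa kd\Lambda')^k$ value queries suffice. The precision of Remark~\ref{rm:gates} is enough. If a query also returns $\nabla_{\y_k}G$, both bounds improve by a factor of $d$.
\end{proposition}

Theorem~\ref{thm:tight} uses a large scale or a high accuracy. Neither is needed for an exponent that grows linearly with $k$. Call an instance \emph{normalized} if it satisfies both assumptions with $L=2$, $\Delta=R=1$, $\mu=1/2$ and $\beta=3/2$, if $|G({\bf0};\xi)|\le1$, and if $G-\frac12\sum_j\sigma_j\|\y_j\|^2$ is $2$-Lipschitz jointly in $(\x,\y)$.

\begin{theorem}\label{thm:const}
Let $k_0\le k\le d^{1/3}$ and $\delta,\epsilon\le c$. Finding a $(\delta,\epsilon)$-Goldstein stationary point of a normalized instance requires $d^{\Omega(k)}$ local queries.
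\end{theorem}

Substituting $k=\lfloor\log d/(\log\log d)^2\rfloor$, for which $(\log d)^{\calO(k)}=d^{o(1)}$, into Theorems~\ref{thm:gold}, \ref{thm:value}, \ref{thm:tight} and \ref{thm:const} gives the separation.
\begin{corollary}\label{cor:sep}
For this $k$ and $\delta=\epsilon=c$, a Goldstein stationary point of every normalized instance can be found with $d^{o(1)}$ quantum value queries and $d^{1+o(1)}$ gates. Every classical algorithm needs $d^{\Omega(\log d/(\log\log d)^2)}$ local queries. The same separation holds for the minimization problem on normalized instances at accuracy $d^{-253k}$.
\end{corollary}

\begin{remark}[The smooth case]\label{rm:smooth}
Suppose that every $V_j$ has a $\beta$-Lipschitz gradient jointly in all its variables. Then $\nabla V_{j-1}(\p)=\nabla_\p V_j(\p,\y^*(\p))$, where $\y^*(\p)$ is the optimizer. By Lemma~\ref{lm:gd}, this gradient can be computed within $\zeta$ from $\calO(\kappa\log(2+\beta R/\zeta))$ gradients of $V_j$ of accuracy $\zeta/(4\kappa)$. The classical first-order complexity is then independent of $d$. The quantum method needs no such envelope formula, because only values pass between its levels.
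\end{remark}

\section{Conclusion and Future Work}
A well-conditioned inner level costs a quantum algorithm a polylogarithmic factor. With non-smooth coupling, it can cost every classical algorithm a factor of order $d$. Over many levels this gives a superpolynomial oracle separation.

Several questions remain. We have not proved a matching quantum lower bound, and the constant in the exponent of Theorem~\ref{thm:const} is small and unoptimized. Our construction does not make the optimizers Lipschitz in the earlier variables, so the classical complexity under that extra assumption is open. It would also be valuable to find explicit functions $G$ with a comparable advantage.

\begin{thebibliography}{99}\small
\bibitem{aug25} B. Augustino, D. Herman, E. Fontana, J. L. Kim, J. Watkins, S. Chakrabarti, M. Pistoia. Fast convex optimization with quantum gradient methods. arXiv:2503.17356, 2025.
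\bibitem{aug26} B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{baur} W. Baur, V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 1983.
\bibitem{bbbv} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.
\bibitem{bv} E. Bernstein, U. Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}, 1997.
\bibitem{bdm} V. Bu\v zek, R. Derka, S. Massar. Optimal quantum clocks. \emph{Phys. Rev. Lett.}, 1999.
\bibitem{chan} T. M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 1998.
\bibitem{cxl} L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. \emph{ICML}, 2023.
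\bibitem{childs} A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.
\bibitem{cmo} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{garg} A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. \emph{ITCS}, 2021.
\bibitem{gaw} A. Gily\'en, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. \emph{SODA}, 2019.
\bibitem{gr} L. Grover, T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.
\bibitem{hh} S. Hallgren, A. W. Harrow. Superpolynomial speedups based on almost any quantum circuit. \emph{ICALP}, 2008.
\bibitem{jordan} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 2005.
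\bibitem{dqi} S. P. Jordan et al. Optimization by decoded quantum interferometry. \emph{Nature}, 2025.
\bibitem{ks} G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{JMLR}, 2024.
\bibitem{leng} J. Leng, K. Wu, X. Wu, Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841, 2025.
\bibitem{ljj} T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem{lzj} T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. \emph{NeurIPS}, 2022.
\bibitem{lghl} C. Liu, C. Guan, J. He, J. C. S. Lui. Quantum algorithms for non-smooth non-convex optimization. arXiv:2410.16189, 2024.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
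\bibitem{pirnay} N. Pirnay, V. Ulitzsch, F. Wilde, J. Eisert, J.-P. Seifert. An in-principle super-polynomial quantum advantage for approximating combinatorial optimization problems via computational learning theory. \emph{Sci. Adv.}, 2024.
\bibitem{sato} R. Sato, M. Tanaka, A. Takeda. A gradient method for multilevel optimization. \emph{NeurIPS}, 2021.
\bibitem{sz} A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
\bibitem{swb} Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
\bibitem{zl} C. Zhang, T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. \emph{ICML}, 2023.
\bibitem{zhang20} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

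\appendix
\section{The Proof of Lemma~\ref{lm:grad}}
\begin{proof}
Let $D_i(\m)=\tau^{-1}\big(H(\vu+\tau\m+\tau\e_i)-H(\vu+\tau\m)\big)$. The cyclic shift $\psi(\m)\mapsto\psi(\m+\e_i)$ multiplies the Fourier transform by $e^{\ii\omega_i}$. Wrapping around has no effect, since $\phi(0)=\phi(N)=0$. For every real $a_i$, Parseval's identity gives
\begin{align}
\EB g_i&=(\lambda\tau)^{-1}\sum_\m\varphi(\m)\varphi(\m+\e_i)\sin(\lambda\tau D_i(\m)),\label{eq:mean}\\
\EB|e^{\ii\omega_i}-e^{\ii\lambda\tau a_i}|^2&=\sum_\m\big|\varphi(\m+\e_i)e^{\ii\lambda\tau D_i(\m)}-\varphi(\m)e^{\ii\lambda\tau a_i}\big|^2.\nonumber
\end{align}
We also have $\sum_\m(\varphi(\m+\e_i)-\varphi(\m))^2=4\sin^2(\pi/2N)\le\pi^2/N^2$ and $|\sin t-t|\le|t|^3/6$. Minkowski's inequality then yields, for every $\va\in\RB^d$,
\begin{align}\label{eq:second}
\big(\EB\|\g-\va\|^2\big)^{1/2}\le\frac{\pi\sqrt d}{\lambda w}+\Big(\sum_\m\varphi(\m)^2\|D(\m)-\va\|^2\Big)^{1/2}+(\lambda\tau)^2\|\va\|^3.
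\end{align}

For part 1, take $\va=\nabla H(\vu)$. All points used lie in $\vu+[0,w]^d$, so $|D_i-a_i|\le\beta w\sqrt d$. The three terms of \eqref{eq:second} are at most $\pi\sqrt d$, $d$ and $1/2$ times $\sqrt{\beta/\lambda}$. Their sum is less than $5d\sqrt{\beta/\lambda}$.

For part 2, note that $Z$ has a density supported in $[0,w]^d$. Hence $\|Z\|\le\delta/2$, and $\bar H$ is continuously differentiable with $\nabla\bar H(\x)=\EB\nabla H(\x+Z)$. When $\m$ has law $\varphi^2$, almost surely
\[
D_i=\int_0^1\partial_iH(\x+Z+s\tau\e_i)\,ds.
\]
The sequence $\phi^2$ is unimodal with maximum $2/N$. So for $s\in[0,1]$ the densities of $Z$ and $Z+s\tau\e_i$ differ by at most $4/N$ in $L^1$. It follows that
\[
|\EB D_i-\partial_i\bar H(\x)|\le4L/N,\qquad\EB\|D\|^2\le L^2+4dL^2/N\le2L^2.
\]
Taking $\va={\bf0}$ in \eqref{eq:second} and averaging over $U$ gives $\EB\|\g\|^2\le(1+\sqrt2)^2L^2\le6L^2$.

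In \eqref{eq:mean}, replacing the sine by its argument costs at most $(\lambda\tau)^2L^3/6=\pi^2dL/(6N^2)$. Replacing $\varphi(\m+\e_i)$ by $\varphi(\m)$ then costs at most $\pi L/N$. The bias of each coordinate is thus at most $(4+\pi+\pi^2/24)L/N\le8L/N$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:phase}}
We need a standard bound for inexact gradient descent.
\begin{lemma}\label{lm:gd}
Let $H$ be $\mu$-strongly convex with a $\beta$-Lipschitz gradient and a minimizer $\y^*$ of norm at most $R$. If $\EB\|\g^t-\nabla H(\y^t)\|^2\le\zeta^2$ in \eqref{eq:gd}, then
\[
\big(\EB\|\y^T-\y^*\|^2\big)^{1/2}\le Re^{-T/\kappa}+\kappa\zeta/\beta,\qquad\EB[H(\y^T)-H(\y^*)]\le\beta R^2e^{-2T/\kappa}+\kappa^2\zeta^2/\beta.
\]
\end{lemma}
\begin{proof}
The map $\y\mapsto\y-\nabla H(\y)/\beta$ is $(1-1/\kappa)$-Lipschitz, and $\Pi_R$ is $1$-Lipschitz. Both fix $\y^*$. Each step therefore multiplies the root mean square distance by at most $1-1/\kappa$ and adds at most $\zeta/\beta$. The second bound follows from $H(\y)-H(\y^*)\le\frac\beta2\|\y-\y^*\|^2$.
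\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
By the definition of $\lambda_k$,
\[
\log(2+\lambda_k\beta R^2)\le\log(2+\lambda_0\beta R^2)+k\log(208d^2\kappa^2/\eta_0^2)+2k^2\log K.
\]
Since $\log K=\calO(\log T)$, a large enough $C$ ensures $T\ge\kappa\log(2+\lambda_k\beta R^2)$.

First let $\mW_j$ use the exact oracle $\mP_j$, and fix a basis state $\p=(\x,\y_{<j},\xi)$. After its Fourier transform, each register is used only as a control. So $\y^T$ has the same distribution as in the measured procedure. Let $\Gamma_j=|V_j(\p,\y^T)-V_{j-1}(\p)|$. Every iterate is within $2R$ of the optimizer, so Lemmas~\ref{lm:grad}(1) and \ref{lm:gd} give
\begin{align}\label{eq:gap}
\EB\Gamma_j\le26d^2\kappa^2/\lambda_j=\eta^2/(2\lambda_{j-1}).
\end{align}
Using $|e^{\ii t}-1|^2\le2|t|$, we get for $|\lambda|\le\lambda_{j-1}$ that
\[
\big\|\mW_j^\dagger\mP_j(\lambda)\mW_j|\p\rangle|0\rangle-e^{\ii\lambda V_{j-1}(\p)}|\p\rangle|0\rangle\big\|^2=\EB|e^{\ii\lambda\Gamma_j}-1|^2\le\eta^2.
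\]
All these operators preserve $\p$, so the error vectors for different $\p$ are orthogonal. Hence $\mW_j^\dagger\mP_j(\lambda)\mW_j$ implements $\mP_{j-1}(\lambda)$ within $\eta$. It makes $K$ calls to $\mP_j$, each with a parameter of absolute value at most $\lambda_j$.

Let $E_j$ be the largest error of $\mathsf{Phase}(j,\cdot)$. Then $E_{j-1}\le\eta+KE_j$, and $E_k\le\eta$ when $G$ is evaluated within $\eta/\lambda_k$. Thus $E_j\le2K^{k-j}\eta=\eta_0K^{-j}$. The query count is two at level $k$ and is multiplied by $K$ at each level above it.
\end{proof}

\section{The Proofs of Theorems~\ref{thm:gold} and \ref{thm:value}}
The next lemma is the argument of \cite{cmo}, applied to a smoothed objective as in \cite{ks}, with a small bias allowed.
\begin{lemma}\label{lm:outer}
Let $\bar f=\EB f(\cdot+Z)$, where $Z$ has a density and $\|Z\|\le\delta/2$. Run Algorithm~\ref{alg:main} with any $S>0$ and any estimators that satisfy, conditionally on the past and on $\z_t$,
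\[
\|\EB\g_t-\nabla\bar f(\z_t)\|\le\epsilon/60\qquad\text{and}\qquad\EB\|\g_t\|^2\le S^2.
\]
Then the output is $(\delta,\epsilon)$-Goldstein stationary with probability at least $9/10$.
\end{lemma}
\begin{proof}
Consider a block that starts at $\x$ and ends at $\x'$, and put $\bar\g=\frac1n\sum_t\nabla\bar f(\z_t)$. Each $\z_t$ is within $\delta/2$ of $\x$, and $\nabla\bar f(\z_t)=\EB\nabla f(\z_t+Z)$. Hence $\bar\g\in\partial_\delta f(\x)$.

For every $\|\vv\|\le D$, projected online gradient descent satisfies
\[
\sum_t\langle\g_t,\vv_t-\vv\rangle\le\frac{DS\sqrt n}2+\frac D{2S\sqrt n}\sum_t\|\g_t\|^2.
\]
Choosing $\vv$ opposite to $\sum_t\g_t$ gives $\EB\sum_t\langle\g_t,\vv_t\rangle\le DS\sqrt n-D\,\EB\|\sum_t\g_t\|$. The uniform choice of $s$ and the orthogonality of martingale differences give, respectively,
\begin{align*}
\EB[\bar f(\x')-\bar f(\x)]&=\EB\sum_t\langle\nabla\bar f(\z_t),\vv_t\rangle\le\EB\sum_t\langle\g_t,\vv_t\rangle+\frac{nD\epsilon}{60},\\
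\EB\Big\|\sum_t\g_t\Big\|&\ge n\,\EB\|\bar\g\|-S\sqrt n-\frac{n\epsilon}{60}.
\end{align*}
Together these imply $\EB\|\bar\g\|\le\frac2\delta\EB[\bar f(\x)-\bar f(\x')]+\epsilon/15$. The total decrease of $\bar f$ is at most $\Delta+L\delta$, so the average of $\EB\|\bar\g\|$ over the blocks is at most $\epsilon/10$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gold}]
With exact phase oracles, Lemma~\ref{lm:grad}(2), averaged over $\xi$, verifies the hypotheses of Lemma~\ref{lm:outer}. Replacing the $nJ$ exact calls by $\mathsf{Phase}(0,\lambda_0)$ changes the success probability by at most $nJ\eta_0=1/10$. Finally, $nJ=\calO(L^2(\Delta+L\delta)\delta^{-1}\epsilon^{-3})$ and $K=\calO(\kappa k^2\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Take $\lambda_0=10k/\epsilon$ and $\eta_0=1/10$. For $j=1,\dots,k$, run $\mW_j$ at the points already chosen and measure its last iterate to obtain $\y_j$. Return $\y$ and $G(\y)$.

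Telescoping gives $|G(\y)-V_0|\le\sum_j\Gamma_j$. With exact phases, \eqref{eq:gap} bounds the expectation of this sum by $\epsilon/20$, so it exceeds $\epsilon/2$ with probability at most $1/10$. The implementation error is at most $\sum_jT\eta_0K^{-j}\le1/10$. The number of queries is $1+\sum_j2TK^{k-j}=K^k$.
\end{proof}

\section{The Proof of Proposition~\ref{prop:hide}}
We construct one level, prove its regularity, and give the two simulators. Shrinking localization sets \cite{ny}, shifted grids \cite{chan} and dithered rounding are standard tools. Here they are combined to control the dependence on the parameter $\p$.

\subsection{Construction of One Level}
\begin{lemma}\label{lm:part}
Let $n\le d^2$ and $\tau>0$. There are countably many functions $\gamma_c:\RB^n\to[0,1]$ with $\sum_c\gamma_c=1$ whose closed supports, called \emph{cells}, form a locally finite family of sets of diameter at most $\tau$. Each point lies in at most $n+1$ cells, and $\sum_c|\gamma_c(\p)-\gamma_c(\p')|\le M\|\p-\p'\|/\tau$.
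\end{lemma}
\begin{proof}
For $n=0$ use one cell. Otherwise take the $n+1$ unit grids shifted by $\frac i{n+1}(1,\dots,1)$, $0\le i\le n$. For each cube $c$, let
\[
b_c(\p)=\max\Big\{0,\ \mathrm{dist}(\p,\RB^n\setminus c)-\frac1{4(n+1)}\Big\}.
\]
Supports from the same grid are disjoint. Each coordinate of $\p$ is closer than $\frac1{2(n+1)}$ to the walls of at most one grid. There are only $n$ coordinates, so $\sum_cb_c\ge\frac1{4(n+1)}$. Moreover, $\sum_c|b_c(\p)-b_c(\p')|\le2(n+1)\|\p-\p'\|$.

The normalized functions $\gamma_c=b_c/\sum_{c'}b_{c'}$ therefore have $\ell_1$-Lipschitz constant at most $16(n+1)^2$. Rescale space by $\tau/\sqrt n$ and use $16(n+1)^3\le M$.
\end{proof}

Fix a smooth radial function $\chi:\RB^d\to[0,1]$ that equals $1$ for $\|\y\|\le1/2$ and $0$ for $\|\y\|\ge1$. We may assume $\|\nabla\chi\|,\|\nabla^2\chi\|\le c_0$ for an absolute constant $c_0\ge1$.

Let $h\in\calH_n(a)$. For $i\ge0$ define a radius, a rounding step, a tolerance and a mesh by
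\[
r_i=aM^{4-3i},\qquad\nu_i=r_i^2M^{-14},\qquad e_i=r_i^2M^{-17},\qquad\tau_i=e_i/a.
\]
Let $(\gamma_{i,c})_c$ be the partition of Lemma~\ref{lm:part} with $\tau=\tau_i$. We call its cells the cells of \emph{scale} $i$. The function $h$ varies by at most $e_i$ on each of them. For each such cell, fix a point $\p_{i,c}$ in it and draw independently
\begin{itemize}[leftmargin=0.5cm]
\item a \emph{key} $\z_{i,c}$, uniform in the centered ball of radius $r_i/M$ in $\RB^d$;
\item a \emph{dither} $\theta_{i,c}$, uniform in $[0,\nu_i)$.
\end{itemize}
Let $v_{i,c}$ be the largest element of $\theta_{i,c}+\nu_i\ZB$ that is at most $h(\p_{i,c})$. Define
\[
\z_i=\sum_c\gamma_{i,c}\z_{i,c},\qquad\s_\ell=\sum_{i<\ell}\z_i,\qquad v_i=\sum_c\gamma_{i,c}v_{i,c},\qquad v_{-2}=v_{-1}=0,
\]
all as functions of $\p$. Finally, put
\[
q_\ell(\p,\y)=\tfrac12\|\y-\s_\ell(\p)\|^2+v_{\ell-2}(\p),\qquad\chi_\ell(\p,\y)=\chi\Big(\frac{\y-\s_\ell(\p)}{r_\ell}\Big),\qquad\calE h=\sum_{\ell\ge0}\chi_\ell\,(q_{\ell+1}-q_\ell).
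\]

Let $B_\ell(\p)$ be the closed ball with center $\s_\ell(\p)$ and radius $r_\ell$. Then $B_{\ell+1}(\p)$ lies within distance $r_\ell/4$ of $\s_\ell(\p)$. The \emph{depth} of $(\p,\y)$ is the number of $i\ge1$ with $\y\in B_i(\p)$. Near a point of finite depth $\ell$ we have $\chi_i=1$ for $i<\ell$ and $\chi_i=0$ for $i>\ell$. So, in a neighborhood of that point,
\begin{align}\label{eq:local}
\tfrac12\|\y\|^2+\calE h=q_\ell+\chi_\ell\,(q_{\ell+1}-q_\ell).
\end{align}
In particular, the germ of $\calE h$ there is determined by the keys of scales at most $\ell$ and the numbers $v_{\ell-2,c},v_{\ell-1,c}$, on the cells that contain $\p$.

\subsection{Regularity}
\begin{lemma}\label{lm:reg}
For all keys and dithers, $\calE h\in\calH_{n+d}(M^{18}a)$. The function $\frac12\|\y\|^2+\calE h(\p,\y)$ is $\frac34$-strongly convex in $\y$ with a $\frac54$-Lipschitz gradient. Its minimum is $h(\p)$, attained at a point of norm at most $r_0$.
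\end{lemma}
\begin{proof}
We have $|v_{\ell-2}-h|\le r_\ell^2/M$ for all $\ell\ge0$. For $\ell\le1$ this follows from $|h|\le a^2=r_1^2/M^2$. For $\ell\ge2$ it follows from $\nu_{\ell-2}+e_{\ell-2}\le2r_\ell^2/M^2$. The difference
\[
A_\ell\triangleq q_{\ell+1}-q_\ell=-\langle\y-\s_\ell,\z_\ell\rangle+\tfrac12\|\z_\ell\|^2+v_{\ell-1}-v_{\ell-2}
\]
is affine in $\y$. On $B_\ell$ it satisfies $|A_\ell|\le4r_\ell^2/M$ and $\|\nabla_\y A_\ell\|\le r_\ell/M$. The series for $\calE h$ thus converges uniformly, and $|\calE h|\le r_0^2$.

The $\y$-Hessian of $\chi_\ell A_\ell$ has norm at most $6c_0/M\le1/4$. It vanishes outside the annulus $r_\ell/2\le\|\y-\s_\ell\|\le r_\ell$, and these annuli are disjoint. So the partial sum $\Phi_t=q_0+\sum_{\ell<t}\chi_\ell A_\ell$ has its $\y$-Hessian between $\frac34I$ and $\frac54I$. The convexity of $\Phi_t-\frac38\|\y\|^2$ and of $\frac58\|\y\|^2-\Phi_t$ passes to the limit, which gives strong convexity and smoothness.

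On $B_t$ we have $\Phi_t=q_t$, so $\min_\y\Phi_t=v_{t-2}(\p)$, attained at $\s_t(\p)$. By uniform convergence the limit has minimum $h(\p)$, attained at $\lim_t\s_t(\p)\in B_0(\p)$.

It remains to bound the Lipschitz constant. Lemma~\ref{lm:part} gives $\Lip(\z_i)\le r_i/\tau_i=M^{17}a/r_i$. Hence both $\Lip(\z_\ell)$ and $\Lip(\s_\ell)$ are at most $M^{17}a/r_\ell$. For $\|\p-\p'\|\le\tau_i$, write
\[
v_i(\p)-v_i(\p')=\sum_c(\gamma_{i,c}(\p)-\gamma_{i,c}(\p'))(v_{i,c}-h(\p)).
\]
Every nonzero term has $|v_{i,c}-h(\p)|\le2\nu_i$, so $\Lip(v_i)\le2\nu_iM/\tau_i=2M^4a$.

Outside $B_0$ the function $\Phi_t-q_0$ vanishes. Near any other point, $\Phi_t=q_\ell+\chi_\ell A_\ell$ for some $\ell$ with $\y\in B_\ell(\p)$. There, the local Lipschitz constants in $\p$ of $q_\ell$ and $A_\ell$ are $\calO(M^{17}a)$. That of $\chi_\ell$ is $\calO(M^{17}a/r_\ell^2)$, and $|A_\ell|\le r_\ell^2$. Also $\|\nabla_\y(\Phi_t-q_0)\|=\calO(r_0)$. So $\Phi_t-q_0$ is $M^{18}a$-Lipschitz for every $t$, and the same holds for $\calE h$.
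\end{proof}

\subsection{Simulation}
\begin{lemma}\label{lm:sim}
Up to total variation distance $2/M$, an algorithm making $Q$ threshold queries to $\calE h$ can be simulated with at most $81Q/d$ threshold queries to $h$. An algorithm making $Q\le d^d$ local queries can be simulated with at most $11Q\log_2M$ threshold queries to $h$.
\end{lemma}
\begin{proof}
The simulators draw each key and dither when it is first needed. They answer every query exactly unless they abort. We begin with three observations.

\emph{(a) Guessing a key.} Fix $(\p,\y)$ and $i$. The cell of scale $i$ with the largest weight at $\p$ has weight at least $1/M$. Given all other keys, the event $\y\in B_{i+1}(\p)$ confines the key of this cell to a ball of radius $Mr_{i+1}=r_i/M^2$. Its conditional probability is therefore at most $M^{-d}$.

\emph{(b) Refining an estimate.} From an estimate of $h(\p)$ within $2e_{i-1}$, bisection finds one within $e_i$ using at most $10\log_2M$ threshold queries, since $e_{i-1}=M^6e_i$. The same holds for $i=0$, starting from $|h|\le a^2=M^9e_0$.

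\emph{(c) Computing rounded values.} Suppose that $h(\p)$ is known within $2e_i$, and let $c$ be a cell of scale $i$ containing $\p$. Then $h(\p_{i,c})$ lies in a known interval of length $6e_i<\nu_i$. If this interval misses $\theta_{i,c}+\nu_i\ZB$, it determines $v_{i,c}$. Otherwise one \emph{extra} threshold query determines $v_{i,c}$. Computed values are stored.

When $v_{i,c}$ is first needed, its dither is fresh, so an extra query occurs with probability at most $6e_i/\nu_i=6M^{-3}$. By \eqref{eq:local}, each simulated query needs at most $2(n+1)$ rounded values. Both simulators abort rather than make more than $Q/d$ extra queries. By Markov's inequality this happens with probability at most $12(n+1)d/M^3\le1/M$.

\medskip\noindent\textbf{Threshold queries.} The simulator keeps a set $P_i\subset\RB^n$ for each scale, initially empty. With each point of $P_i$ it stores an estimate of $h$ within $e_i$. Given a query $(\p,\y)$ of depth $\ell$, it processes $i=0,\dots,\ell-1$ in order.
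\begin{itemize}[leftmargin=0.5cm]
\item If $P_i$ has a point within $\tau_i$ of $\p$, the stored estimate gives $h(\p)$ within $2e_i$.
\item Otherwise the simulator performs an \emph{opening}: it adds $\p$ to $P_i$ and estimates $h(\p)$ within $e_i$ by (b).
\end{itemize}
It then answers the query by (c) and \eqref{eq:local}. It aborts just before the $u$-th opening, where
\[
u=\lfloor8Q/(d\log_2M)\rfloor+1.
\]
A query of infinite depth also triggers this abort. The number of queries to $h$ is at most $10(u-1)\log_2M+Q/d\le81Q/d$.

We bound the probability that the true execution on $\calE h$ calls for $u$ openings. Fix $h$, the dithers and the coins of the algorithm. Describe such an execution by its $Q$ answer bits and by numbers $u_1+\dots+u_Q=u$, where $u_t$ counts how many of the first $u$ openings occur at query $t$. There are at most $2^Q\cdot2^{Q+u}$ descriptions.

The answer bits determine all queries $(\p^t,\y^t)$. A description also determines the openings, without reference to the keys. Indeed, the scales opened at query $t$ are the $u_t$ smallest $i$ for which the current $P_i$ has no point within $\tau_i$ of $\p^t$.

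Fix a description. It can occur only if $\y^t\in B_{i+1}(\p^t)$ for each of its $u$ openings $(i,t)$. This event depends only on keys of scale at most $i$ on cells containing $\p^t$. Two points opened at scale $i$ are more than $\tau_i$ apart, so they share no cell of that scale. Given the keys of scales below $i$, the events at scale $i$ are therefore independent, and each has probability at most $M^{-d}$ by (a). Multiplying over the scales bounds the probability of the description by $M^{-du}$. Since $4^Q\le M^{du/4}$, the union bound gives
\[
4^Q(2M^{-d})^u\le(2M^{-3d/4})^u\le1/M .
\]

\noindent\textbf{Local queries.} Given $(\p,\y)$, the simulator reads the keys at $\p$ of scales $i=0,1,\dots$ until it finds that $\y\notin B_{i+1}(\p)$. A query of depth $\ell$ thus reads scales $0,\dots,\ell$. Let $i^*$ be the least scale at which the key of the heaviest cell at $\p$ was unread before this query. The simulator aborts if $\ell>i^*$. By (a), this happens at some query with probability at most $QM^{-d}\le1/M$.

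For each query of depth $\ell\ge1$, the simulator stores an estimate of $h(\p)$ within $e_{\ell-1}$. If $\ell=1$, it gets one directly from (b). If $\ell\ge2$, then $\ell-1<i^*$, so $\p$ shares a cell of scale $\ell-1$ with an earlier query of depth at least $\ell-1$. The estimate stored for that query gives $h(\p)$ within $2e_{\ell-2}$, and one use of (b) suffices. The germ then follows from (c) and \eqref{eq:local}. The total cost is at most $10Q\log_2M+Q/d\le11Q\log_2M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Put $h_j=\sigma_j\calE(\sigma_jh_{j-1})$, using the size parameter $M^{18(j-1)}a$ and independent randomness at each level. Lemma~\ref{lm:reg} gives the size bounds and part 1. Composing the simulators of Lemma~\ref{lm:sim} from level $m$ down to level $1$ gives parts 2 and 3, since $11\log_2M=77\log_2d$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:tight}}
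We use the following bound on spherical caps \cite{ball}. If $\z$ is uniform on the unit sphere of $\RB^d$, $\|\vv\|\le1$ and $t>0$, then
\begin{align}\label{eq:cap}
\Pr[\langle\z,\vv\rangle\ge t]\le e^{-dt^2/2}.
\end{align}
Let $\alpha=1/(16c_0)$. For a unit vector $\z$ and $\rho>0$, define
\[
\Psi_{\z,\rho}(\y)=\chi(\y/\rho)\big(\tfrac12\alpha^2\rho^2-\alpha\rho\langle\z,\y\rangle\big).
\]
Then $|\Psi_{\z,\rho}|\le\rho^2$, $\|\nabla\Psi_{\z,\rho}\|\le3\rho/16$ and $\|\nabla^2\Psi_{\z,\rho}\|\le1/4$. For $\|\y\|\le\rho/2$ we have $\frac12\|\y\|^2+\Psi_{\z,\rho}(\y)=\frac12\|\y-\alpha\rho\z\|^2$. Let $\Hub(\x)$ equal $\frac12\|\x\|^2$ on the unit ball and $\|\x\|-\frac12$ outside it.

\begin{lemma}\label{lm:top}
The function $f_\z=\Hub+\Psi_{\z,1}$ is $2$-Lipschitz, and $f_\z({\bf0})-\inf f_\z\le1$. If $\delta,\epsilon\le\alpha/6$, every $(\delta,\epsilon)$-Goldstein stationary point of $f_\z$ is within $\alpha/2$ of $\alpha\z$.
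\end{lemma}
\begin{proof}
The first two claims follow from the bounds above, since $\inf f_\z=0$ and $f_\z({\bf0})=\alpha^2/2$. The gradient of $f_\z$ is $\frac54$-Lipschitz, so a Goldstein stationary point has $\|\nabla f_\z(\x)\|\le\epsilon+\frac54\delta\le\frac38\alpha$. Outside the unit ball the gradient has norm $1$. Inside it, strong convexity gives $\|\nabla f_\z(\x)\|\ge\frac34\|\x-\alpha\z\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Use Proposition~\ref{prop:hide} with $m=k$ and $a=M^{-18k}$, so that $a^2=d^{-252k}$.

For part 1, take $n=d$ and $h_0=a^2\Psi_{\z,1}$ with $\z$ uniform on the sphere. Put
\[
G(\x,\y)=\Hub(\x)+a^{-2}\Big(\tfrac12\sum_j\sigma_j\|\y_j\|^2+h_k(\x,\y)\Big).
\]
This instance has the stated parameters, and $F=f_\z$. Queries to $G$ are equivalent to queries to $h_k$. An algorithm that beats either bound can be simulated with fewer than $d/81$ threshold queries to $h_0$. For fixed coins, the simulator has at most $2^{d/81}$ possible outputs. By Lemma~\ref{lm:top}, a correct output makes an angle of at most $\pi/6$ with $\z$. By \eqref{eq:cap}, the success probability is at most $2^{d/81}e^{-3d/8}+2k/M<2/3$.

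For part 2, take $n=0$, let $h_0=\pm a^2$ with a uniform sign, and put $G=\frac12\sum_j\sigma_j\|\y_j\|^2+h_k$. Then $V_0=h_0$. Since $\epsilon<a^2$, solving the value problem reveals the sign. An algorithm that beats either bound can be simulated with no query at all, so it succeeds with probability at most $1/2+2k/M<2/3$. A solution $\y$ of the minimization problem reveals the sign after one more query, which tests whether $G(\y)\ge0$.
\end{proof}

\section{The Proof of Proposition~\ref{prop:upper}}
\begin{proof}
To evaluate $V_{j-1}$ within $\nu$, we evaluate $V_j$ within $\nu'=\nu/(12d\kappa^2)$. Forward differences with step $2\sqrt{\nu'/\beta}$ use $d+1$ values and give $\nabla_{\y_j}V_j$ within $\zeta=2\sqrt{d\beta\nu'}$. By Lemma~\ref{lm:gd}, $\calO(\kappa\log(2+\beta R^2/\nu))$ steps reach a gap of at most $2\nu/3$. One more evaluation gives $V_{j-1}$ within $\nu$. Hence $V_0$ can be evaluated within $\nu_0$ using
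\[
\big(C\kappa kd\log(d\kappa(2+\beta R^2/\nu_0))\big)^k
\]
values of accuracy $\nu_0(12d\kappa^2)^{-k}$. If $\nabla_{\y_k}G$ is available, the last level needs no finite differences, which saves a factor of $d$. Taking $\nu_0=\epsilon/2$ solves the value problem, and the final query point solves the minimization problem.

For Goldstein stationarity, use the estimator $\frac d\delta\big(F(\x+\frac\delta2\vv;\xi)-F(\x-\frac\delta2\vv;\xi)\big)\vv$, with $\vv$ uniform on the unit sphere. Its mean is the gradient of the average of $f$ over a ball of radius $\delta/2$, and its second moment is $\calO(dL^2)$ \cite{lzj}. Evaluating $F$ within $\nu_0=\delta\epsilon/(120d)$ changes the estimator by at most $\epsilon/60$. Lemma~\ref{lm:outer} with $S=\Theta(\sqrt dL)$ gives the bound.
\end{proof}

\section{The Proof of Theorem~\ref{thm:const}}
\begin{proof}
We use the first levels to shrink the function that must be hidden, and the remaining levels to hide it. Put $m=\lfloor k/1300\rfloor$ and $p=k-m$, and choose $k_0$ so that $m\ge2$. Write $\y_0=\x$ and $\sigma_0=1$. Let $\theta=d^{-1/4}$ and $\rho_j=d^{-j/10}$. Draw independent uniform unit vectors $\z_0,\dots,\z_p$. For $0\le j\le p$, define
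\[
\Psi_j=\Psi_{\z_j,\rho_j},\qquad
\psi_j(\y)=-\alpha\rho_j\,\chi(\y/\rho_j)\,\big[\langle\z_j,\y\rangle\big]_{\theta\rho_j},\qquad
\omega_j(\y)=\chi\Big(\frac{2(\y-\alpha\rho_j\z_j)}{\alpha\rho_j}\Big),
\]
where $[t]_s$ is $t$ clipped to $[-s,s]$. Then $|\psi_j|\le\alpha\theta\rho_j^2$ and $\Lip(\psi_j)\le\rho_j/8$.

We have $M^{18m}\rho_p=d^{126m-p/10}\le d^{-3}$. So Proposition~\ref{prop:hide} applies to $h_0=\sigma_p\psi_p\in\calH_d(\rho_p)$, with the signs $\sigma_{p+1},\dots,\sigma_k$. Define
\[
G=\Hub(\x)+\tfrac12\sum_{j=1}^k\sigma_j\|\y_j\|^2+\sum_{j=0}^p\sigma_j(\Psi_j-\psi_j)(\y_j)+\sum_{j=1}^p\sigma_{j-1}\,\omega_j(\y_j)\,\psi_{j-1}(\y_{j-1})+h_m(\y_p,\dots,\y_k).
\]

\noindent\textbf{The instance is normalized.} The last $m$ levels satisfy Assumption~\ref{ass:nest} by Proposition~\ref{prop:hide}(1), and optimizing them out leaves the term $\sigma_p\psi_p(\y_p)$. Let $1\le j\le p$, and suppose that optimizing out the levels after $j$ leaves $\sigma_j\psi_j(\y_j)$. Then the part of $V_j$ that depends on $\y_j$ is
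\[
\sigma_j\big(\tfrac12\|\y_j\|^2+\Psi_j(\y_j)\big)+\sigma_{j-1}\,\omega_j(\y_j)\,\psi_{j-1}(\y_{j-1}).
\]
The $\y_j$-Hessian of the last term has norm at most $4c_0\theta\rho_{j-1}^2/(\alpha\rho_j^2)=\calO(d^{-1/20})\le1/4$. So the Hessian of $\sigma_jV_j$ in $\y_j$ lies between $\frac12I$ and $\frac32I$. The point $\alpha\rho_j\z_j$ is critical, and the displayed expression equals $\sigma_{j-1}\psi_{j-1}(\y_{j-1})$ there. By induction, Assumption~\ref{ass:nest} holds at all levels and $F=f_{\z_0}$. Lemma~\ref{lm:top} gives Assumption~\ref{ass:lip}.

Adding the Lipschitz constants of the terms shows that $G-\frac12\sum_j\sigma_j\|\y_j\|^2$ has Lipschitz constant at most $1+\frac5{16}+\frac18+\calO(d^{-1/10})\le2$. Similarly, $|G({\bf0})|\le1$.

\medskip\noindent\textbf{The lower bound.} Call a point \emph{exposed} if $\|\y_j\|\le\rho_j$ and $|\langle\z_j,\y_j\rangle|\ge\theta\rho_j$ for some $0\le j\le p$. The unexposed points form an open set. On this set $(\Psi_j-\psi_j)(\y_j)=\frac12\alpha^2\rho_j^2\chi(\y_j/\rho_j)$. Also $\omega_j(\y_j)=0$ there, because $\theta\le\alpha/2$. So on this set $G$ agrees with $\tilde G=G_0+h_m$, where $G_0$ is a fixed function that does not depend on $\z_0,\dots,\z_p$.

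Consider an algorithm that makes $Q<(d/81)^{m-1}/(77\log_2d)$ local queries, and run it on $\tilde G$. List its query points together with $(\x_{\rm out},{\bf0})$, where $\x_{\rm out}$ is its output. By Proposition~\ref{prop:hide}(3), this list can be simulated with no query. Hence, for all $\z_0,\dots,\z_p$, its law is within $2m/M$ of one fixed distribution. By \eqref{eq:cap}, the list contains an exposed point with probability at most
\[
2m/M+2(Q+1)(p+1)e^{-\sqrt d/2}<1/3,
\]
where we used $Q\le d^k$ and $k\le d^{1/3}$.

If no listed point is exposed, the run on $G$ is identical to the run on $\tilde G$. Its output is then wrong, because by Lemma~\ref{lm:top} every Goldstein stationary point has $\|\x\|\le1$ and $\langle\z_0,\x\rangle\ge\alpha/2\ge\theta$. Every successful algorithm therefore makes at least $(d/81)^{m-1}/(77\log_2d)=d^{\Omega(k)}$ local queries.
\end{proof}

\end{document}
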